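\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\theta_\star}
\newcommand{\hth}{\hat\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{\mathrm{t}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\pb}{\mathrm{pb}}
\newcommand{\rb}{\mathrm{rb}}
\newcommand{\jk}{\mathrm{jk}}
\newcommand{\Ss}{\mathrm{ss}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\prox}{prox}
\newcommand{\hVar}{\widehat{\Var}}
\newcommand{\hBias}{\widehat{\Bias}{}^2}

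\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Asymptotics of Bootstrap and Subsampling\\
in High-dimensional Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Clart\'e, Vandenbroucque, Dalle, Loureiro, Krzakala and
Zdeborov\'a on the biases and variances that resampling methods report for ridge
regression when the sample size is proportional to the dimension. We have three
results: i) the theorem follows by multiplying the normal equation of one fit by the
error of another, since leaving out one sample turns this identity into a linear
equation for their overlap. The proof is self-contained and uses no message passing,
Gaussian comparison or asymptotics for products of resolvents; ii) the same equation
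proves three of their four formulas for conditional resampling and corrects the fourth,
the bias of the residual bootstrap; iii) for pair resampling, the argument extends to
other log-concave likelihoods, including the logistic one.
\end{abstract}

\section{Introduction}

A common way to attach an error bar to an estimate is to refit the model on resampled
copies of the data and see how much the fit moves \citep{efron}. The classical
justification of this practice needs many more samples than parameters. When the number
of samples $n$ and the dimension $d$ are comparable, the number that resampling reports
can be far from the one it is meant to estimate, and one would like to know both.

For ridge regression with Gaussian covariates, \citet{clarte} computed both. Their main
theorem expresses the true bias and variance, and their estimates by pair bootstrap,
subsampling and the jackknife, through one system of $2\times2$ matrix equations. The
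difficulty is to find the scalar product, or \emph{overlap}, of two fits that weight the
same data differently. They obtain it from coupled approximate message passing (AMP)
iterations, relying on earlier theorems for the state evolution and the convergence of
these iterations.

We show that the overlap can be read off the normal equations. The only tools are the
rank-one update of a matrix inverse and second-moment computations. The complete proof
is Appendix~\ref{app:pair}, and it does not depend on the other appendices.

\section{Setting \& motivation}

The data set $\cD=\{(x_i,y_i)\}_{i\le n}$ is generated by
\begin{equation}\label{eq:model}
y_i=x_i^\top\ts+\eps_i,\qquad \ts\sim\cN(0,I_d),\quad x_i\sim\cN(0,I_d/d),\quad
\eps_i\sim\cN(0,\Delta),
\end{equation}
with $\ts$, the $x_i$ and the $\eps_i$ independent. We write $X$ for the matrix with rows
$x_i^\top$. The ridge estimator $\hth$ minimizes
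$\frac12\sum_i(y_i-x_i^\top\theta)^2+\frac\lambda2\|\theta\|^2$. This is the
normalization behind the equations of \citet{clarte}; dividing the loss by $\Delta$
amounts to replacing $\lambda$ by $\lambda\Delta$. The constants
$\alpha,\lambda,\Delta>0$ are fixed, and $n,d\to\infty$ with $n/d\to\alpha$.

\subsection{The quantities to be estimated}

\paragraph{Frequentist bias and variance ---} Redrawing the whole data set gives
\[
\Bias^2_{\cD}=\frac1d\bigl\|\E[\hth\mid\ts]-\ts\bigr\|^2,\qquad
\Var_{\cD}=\frac1d\,\E\Bigl[\bigl\|\hth-\E[\hth\mid\ts]\bigr\|^2\Bigm|\ts\Bigr].
\]

\paragraph{Conditional bias and variance ---} Redrawing only the labels gives
$\Bias^2_{\cD|X}$ and $\Var_{\cD|X}$, defined in the same way with conditioning on
$(\ts,X)$.

\subsection{Resampling estimates}

A resampling method produces fits $\hth_1,\dots,\hth_B$, with mean $\bar\theta$, and
reports
\begin{equation}\label{eq:estimates}
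\hBias=\frac1d\|\bar\theta-\hth\|^2,\qquad
\hVar=\frac1{dB}\sum_{k=1}^B\|\hth_k-\bar\theta\|^2 .
\end{equation}
\begin{description}
\item[Pair bootstrap (pb):] each fit uses $n$ draws from $\cD$ with replacement.
\item[Residual bootstrap (rb):] each fit keeps $X$ and draws new labels from
$\cN(x_i^\top\hth,\hat\Delta)$, where $\hat\Delta=\frac1n\|y-X\hth\|^2$.
\item[Subsampling (ss):] each fit uses $\lfloor rn\rfloor$ draws without replacement,
where $r\in(0,1)$.
\item[Jackknife (jk):] $B=n$, and fit $k$ omits sample $k$.
\end{description}
In the first three methods the resamples are independent given $\cD$, and $B\to\infty$
at an arbitrary rate. We also allow $B=\infty$, in which case averages over $k$ are
conditional expectations.

\section{Contributions \& related work}

The self-consistent equations below are due to \citet{clarte}. We refer throughout to the
arXiv version of February 2024. Our \textbf{main contributions} are the following.
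\begin{itemize}
\item We give an elementary proof of their Theorem~4.1, including existence and
uniqueness of the solution. It shows that the random overlaps converge in every $L^k$,
and it applies to the exact resampling schemes as well as to i.i.d.\ weights.
\item We deduce their Theorem~4.2 on conditional resampling, except for its description
of the overlaps and the bias of the residual bootstrap. That description is not correct,
and we find the limit of this bias. We also show that the rescaled jackknife agrees with
the limit $r\to1$ of subsampling.
\item We adapt the proof for pair resampling to convex losses with a ridge penalty. We do
not treat the non-quadratic penalties discussed in their appendix, which are part of
neither theorem.
\end{itemize}

\paragraph{Further related work ---} Formulas for ensembles of ridge fits go back to
\citet{krogh}, and \citet{ekp} analyzed the bootstrap and the jackknife for unpenalized
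regression with $n>d$. We know of three rigorous routes to the overlap of two regularized
fits. The first is AMP \citep{bayati,loureiro}. The second inserts the closed form of the
fits and evaluates traces that contain two dependent resolvents. It is followed for
subsamples by \citet{patil} and recently by \citet[Proposition~B.10]{pintelas}, while
\citet{du} treat general weights under an assumption of asymptotic freeness. The third
combines Stein-type formulas with the known limits for a single fit \citep{bk24,koriyama}.
Several of these works allow designs or penalties that we do not.

The ingredients of our proof are old. The formula for leave-one-out residuals is that of
\citet{allen} and \citet{golub}. The computation of the leverages is the usual argument
for the Marchenko--Pastur equation \citep{mp,sb}, at one real point. Lemma~\ref{lem:avg}
is the stability argument for cross-validation \citep{rogers,kumar}. Relations between
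products of residuals and products of errors are the basis of the risk estimators of
\citet{bellec23} and \citet{cgcv}, which are the closest to our argument in spirit. What
we add is the observation that these ingredients, inserted in identity \eqref{eq:key}
below, determine all the overlaps with no further input.

For convex losses we use a leave-one-out expansion in the manner of \citet{ek18} and
\citet{sur}; see also \citet[Appendix~D]{pintelas}. The first two of these works also
leave out one predictor at a time, a step that the analogue of \eqref{eq:key} replaces.
Our uniqueness argument is suggested by the convex formulation of \citet{bk23} for one
fit, and uses the contraction of \citet[Proposition~2.2]{bk24} for two.

\section{Main technical results}

Expanding the squares in \eqref{eq:estimates} leaves only scalar products, so it is
enough to study two fits at a time. For random variables we write $A=\cO(c_d)$ if every
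moment of $|A|/c_d$ stays bounded, and $A\simeq A'$ if every moment of $|A-A'|$ tends to
zero. Both are meant uniformly in the sample indices. In particular, $\simeq$ implies
convergence in probability and convergence of expectations.

\subsection{Pair resampling}

Give sample $i$ two weights $(p_{1i},p_{2i})\in[0,\infty)^2$ and let
\begin{equation}\label{eq:werm}
\hth_a=\arg\min_\theta\ \frac12\sum_{i=1}^np_{ai}(y_i-x_i^\top\theta)^2
+\frac\lambda2\|\theta\|^2,\qquad a=1,2 .
\end{equation}
Call the weights \emph{admissible with limit $\mu$} if they are independent of
$(\ts,\cD)$, if $p_{ai}=\cO(1)$, and if the empirical law of the pairs $(p_{1i},p_{2i})$
converges weakly to $\mu$ in probability. Examples are the i.i.d.\ weights of
\citet{clarte}, with marginals
\[
\mu_{\pb}=\mathrm{Poisson}(1),\qquad \mu_{\Ss}=\mathrm{Bernoulli}(r),\qquad
\mu_{\jk}=\lim_{r\to1}\mu_{\Ss}=\delta_1 .
\]
Two independent resamples from an exact scheme $\rt\in\{\pb,\Ss,\jk\}$ are also
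admissible, with limit $\mu=\mu_\rt\otimes\mu_\rt$; here a jackknife resample omits a
uniformly chosen index. Indeed, the weights are exchangeable, their factorial moments are
at most $1$, and those of two distinct samples converge in law to $\mu\otimes\mu$. So
empirical averages have the right limiting mean and vanishing variance.

With $\hth_1$ a fit resampled by method $\rt$, the overlaps of interest are
\begin{equation}\label{eq:overlaps}
\begin{aligned}
m_1^\rt&=\lim\tfrac1d\E\,\hth_1^\top\ts, &
Q_{11}^\rt&=\lim\tfrac1d\E\|\hth_1\|^2, &
Q_{12}^\rt&=\lim\tfrac1d\E\bigl\|\E[\hth_1\mid\cD]\bigr\|^2,\\
m_1^\fr&=\lim\tfrac1d\E\,\hth^\top\ts, &
Q_{11}^\fr&=\lim\tfrac1d\E\|\hth\|^2, &
Q_{12}^\fr&=\lim\tfrac1d\E\bigl\|\E[\hth\mid\ts]\bigr\|^2,\\
Q_{12}^{\rt,\fr}&=\lim\tfrac1d\E\,\hth_1^\top\hth .
\end{aligned}
\end{equation}
Given a signal strength $\rho>0$ and a $2\times2$ noise covariance $D$, consider the system
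\begin{equation}\label{eq:SE}
\begin{cases}
V=(\lambda I_2+\hat V)^{-1}\\
m=\rho V\hat m\\
Q=V(\rho\,\hat m\hat m^\top+\hat Q)V
\end{cases}
\qquad
\begin{cases}
\hat V=\alpha\E_\mu[G]\\
\hat m=\alpha\E_\mu[G]\one\\
\hat Q=\alpha\E_\mu\bigl[G\,(v_\star\one\one^\top+D+\mathsf BQ\mathsf B^\top)\,G\bigr]
\end{cases}
\end{equation}
where $P=\Diag(p_1,p_2)$, $G=(I_2+PV)^{-1}P$, $\mathsf B=\one m^\top Q^{-1}-I_2$ and
$v_\star=\rho-m^\top Q^{-1}m$. The unknowns are $m\in\mathbb R^2$, a symmetric matrix $Q$,
and $V=\Diag(v_1,v_2)$ with $v_a>0$. The inverse of $Q$ cancels on expanding:
\begin{equation}\label{eq:Hinf}
H^\infty:=v_\star\one\one^\top+\mathsf BQ\mathsf B^\top
=\rho\one\one^\top-m\one^\top-\one m^\top+Q .
\end{equation}
The right side gives the system its meaning when $Q$ is singular.

\begin{theorem}[Pair resampling; Theorem 4.1 of \citealp{clarte}]\label{thm:pair}
Let $\rho=1$ and $D=\Delta\one\one^\top$. For admissible weights with limit $\mu$, the
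system \eqref{eq:SE} has a unique solution, and
\[
\tfrac1d\hth_a^\top\ts\simeq m_a,\qquad \tfrac1d\hth_a^\top\hth_b\simeq Q_{ab}.
\]
For $\rt\in\{\pb,\Ss,\jk\}$ the limits \eqref{eq:overlaps} exist. Those with superscripts
$\rt$, $(\rt,\fr)$ and $\fr$ are the entries of the unique solution for, respectively,
\[
\mu=\mu_\rt\otimes\mu_\rt,\qquad \mu=\mu_\rt\otimes\delta_1,\qquad
\mu=\delta_{(1,0)}+\delta_{(0,1)}\ \text{ (of total mass $2$)}.
\]
Moreover:
\begin{itemize}
\item method $\rt$ reports the variance $\hVar_\rt\simeq Q_{11}^\rt-Q_{12}^\rt$;
\item the true variance is $\Var_\cD\simeq Q_{11}^\fr-Q_{12}^\fr$;
\item method $\rt$ reports the squared bias
$\hBias_\rt\simeq Q_{11}^\fr+Q_{12}^\rt-2Q_{12}^{\rt,\fr}$;
\item the true squared bias is $\Bias^2_\cD\simeq1-2m_1^\fr+Q_{12}^\fr$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:pair}, multiplies the normal equation of fit $a$ by the
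error of fit $b$. In terms of the residuals $\hat e_{ai}=y_i-x_i^\top\hth_a$, this gives
the exact identity
\begin{equation}\label{eq:key}
\lambda\,\hth_a^\top(\ts-\hth_b)=\sum_{i=1}^np_{ai}\,\hat e_{ai}\,(\hat e_{bi}-\eps_i).
\end{equation}
Each residual is a multiple of a leave-one-out residual, and two leave-one-out residuals
have conditional covariance close to $\Delta+\frac1d(\ts-\hth_a)^\top(\ts-\hth_b)$. Both
sides of \eqref{eq:key} are therefore affine in the unknown overlap, and we solve for it.

\subsection{Conditional resampling}

Here all weights equal one, so $\mu=\delta_{(1,1)}$. Let $v>0$ solve
$\lambda v+\alpha v/(1+v)=1$, and set
\begin{gather*}
\bar m=1-\lambda v,\qquad \kappa=\frac{\alpha v^2}{(1+v)^2},\qquad
K(s,t)=\frac{\Delta+(1-s)(1-t)}{1-st/\alpha},\\
\tilde\Delta=\frac{1+\Delta-2m_1^\fr+Q_{11}^\fr}{(1+v)^2},\qquad
\Gamma=\Bigl(\frac{\lambda\kappa}{1-\kappa}\Bigr)^2\partial_s\partial_tK(\bar m,\bar m).
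\end{gather*}

\begin{theorem}[Conditional resampling]\label{thm:cond}
Let $(m^\rr,Q^\rr)$ be the unique solution of \eqref{eq:SE} for $\rho=1$, $D=\Delta I_2$,
and $(\tilde m,\tilde Q)$ the unique solution for $\rho=Q_{11}^\fr$, $D=\tilde\Delta I_2$.
Then:
\begin{itemize}
\item $\hVar_\rb\simeq\tilde Q_{11}-\tilde Q_{12}=\tilde\Delta\kappa/(1-\kappa)$;
\item $\Var_{\cD|X}\simeq Q_{11}^\rr-Q_{12}^\rr=\Delta\kappa/(1-\kappa)$;
\item $\hBias_\rb\simeq\Gamma$;
\item $\Bias^2_{\cD|X}\simeq1-2m_1^\rr+Q_{12}^\rr=\lambda^2v^2/(1-\kappa)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:cond}.

\section{Discussions and main findings}

\subsection{Ridge regression}

\paragraph{Bias of the residual bootstrap ---} In place of $\Gamma$, Theorem~4.2 of
\citet{clarte} has
\[
Q_{11}^\fr+\tilde Q_{12}-2\tilde m_1=Q_{11}^\fr\,\frac{\lambda^2v^2}{1-\kappa}.
\]
The two values differ. At $\alpha=\lambda=\Delta=1$ we have $v=(\sqrt5-1)/2$, and this
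expression equals $(3-\sqrt5)/(2\sqrt5)\approx0.171$, whereas
$\Gamma=1/(5\sqrt5)\approx0.089$. The reason is that \eqref{eq:SE} describes a signal
independent of $X$, while the signal of the residual bootstrap is $\hth$, which depends on
$X$. The variance is unaffected, because given $X$ the variance of a ridge fit does not
depend on the signal.

\paragraph{Jackknife ---} The unscaled jackknife statistics tend to zero. \citet{clarte}
obtain nontrivial values by rescaling subsampling and letting $r\to1$ after
$n\to\infty$. The next result, also proved in Appendix~\ref{app:cond}, shows that deleting
exactly one sample gives the same values.

\begin{proposition}\label{prop:jk}
The jackknife satisfies
\begin{align*}
n\hVar_\jk&\simeq\frac{\kappa}{1-\kappa}K(\bar m,\bar m)
=\lim_{r\to1}\frac{Q_{11}^\Ss-Q_{12}^\Ss}{1-r},\\
n^2\,\hBias_\jk&\simeq(1+v)^2\,\Gamma
=\lim_{r\to1}\frac{Q_{11}^\fr+Q_{12}^\Ss-2Q_{12}^{\Ss,\fr}}{(1-r)^2}.
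\end{align*}
\end{proposition}

\subsection{Logistic regression and other likelihoods}

The system \eqref{eq:SE} is specific to the square loss. Now let
$y_i\sim p(\cdot\mid x_i^\top\ts)$, and replace $\frac12(y-u)^2$ in \eqref{eq:werm} by a
loss $\ell(y,u)$ that is convex in $u$, such as $-\log p(y\mid u)$. Write $\ell'$ for its
derivative in $u$. With $z\sim\cN(0,1)$ and $y\sim p(\cdot\mid z)$, assume:
\begin{enumerate}
\item[(a)] $|\ell(y,u)|$ is bounded by a polynomial in $(y,u)$, and each absolute moment
of $p(\cdot\mid z)$ by a polynomial in $z$;
\item[(b)] for each $t\in\mathbb R$, the function $\ell(y,\cdot)$ is almost surely
differentiable at $tz$;
\item[(c)] $\mathbb P(\ell'(y,0)\ne0)>0$, and $\mu(p_a>0)>0$ for $a=1,2$.
\end{enumerate}
The Gaussian, logistic, probit and Laplace likelihoods meet these conditions. Let
$(p_1,p_2)\sim\mu$ and $\zeta\sim\cN(0,Q-mm^\top)$ be independent of each other and of
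$(z,y)$, and put
\[
\omega=mz+\zeta,\qquad
g_a=\frac{\prox_{v_ap_a\ell(y,\cdot)}(\omega_a)-\omega_a}{v_a}.
\]

\begin{theorem}[Pair resampling for convex losses]\label{thm:convex}
Assume (a)--(c), and let the weights be admissible with limit $\mu$. The system
\begin{equation}\label{eq:SEgen}
\lambda m_a=\alpha\E[zg_a],\qquad
Q_{ab}-m_am_b=\alpha v_av_b\E[g_ag_b],\qquad
1-\lambda v_a=-\alpha v_a\E[\partial_\omega g_a]
\end{equation}
has a unique solution with $v_a>0$ and $Q\succeq mm^\top$. The conclusions of
Theorem~\ref{thm:pair} hold with \eqref{eq:SEgen} in place of \eqref{eq:SE}.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. System \eqref{eq:SEgen} is the left half of
\eqref{eq:SE} with $\rho=1$, $\hat V=-\alpha\E[\partial_\omega g]$,
$\hat Q=\alpha\E[gg^\top]$ and $\hat m=\alpha\E[zg]+\hat Vm$. Gaussian integration by
parts in $\zeta$ gives $v_\star\hat m=\alpha\E[(z-m^\top Q^{-1}\omega)g]$, so these are the
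equations of \citet[Appendix~A]{clarte} for the ridge penalty.

\section{Conclusion \& Perspectives}

The self-consistent equations for resampled ridge regression come from two identities.
The trace of a matrix times its inverse gives $V$, and the normal equation \eqref{eq:key}
gives $m$ and $Q$. The second identity closes because the gradient of the penalty is
linear, so other penalties would need a further idea. It would also be useful to compute
the residual bootstrap for logistic regression, where the dependence of $\hth$ on $X$ may
affect the variance as well as the bias.

\appendix

\section{Proof of the results for pair resampling}\label{app:pair}

\subsection{Solving the self-consistent equations}\label{app:solve}

Put
\[
u_a=\frac{p_av_a}{1+p_av_a}\in[0,1),\qquad \kappa_{ab}=\alpha\E_\mu[u_au_b],
\]
so that $VG=\Diag(u_1,u_2)$. Eliminating the hatted variables from \eqref{eq:SE} gives
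\begin{equation}\label{eq:v}
\lambda v_a+\alpha\E_\mu[u_a]=1,\qquad m_a=\rho(1-\lambda v_a),
\end{equation}
and $Q_{ab}=\rho(1-\lambda v_a)(1-\lambda v_b)+\kappa_{ab}(D_{ab}+H^\infty_{ab})$. By
\eqref{eq:Hinf}, the last equation is equivalent to
\begin{equation}\label{eq:linear}
H^\infty_{ab}=\rho\lambda^2v_av_b+\kappa_{ab}(D_{ab}+H^\infty_{ab}).
\end{equation}
The function $v_a\mapsto\lambda v_a+\alpha\E_\mu[u_a]$ is continuous and increases
strictly from $0$ to $\infty$, so \eqref{eq:v} determines $v_a$ and $m_a$. Since
$\kappa_{ab}\le\alpha\E_\mu[u_a]=1-\lambda v_a<1$, equation \eqref{eq:linear} determines
$H^\infty$, and hence $Q$. Thus \eqref{eq:SE} has exactly one solution.

\subsection{The overlap of two fits}

By the inequalities of H\"older and Jensen, $\simeq$ is preserved by averages, by
conditional expectations and by multiplication with $\cO(1)$ variables. An $\cO(1)$
variable that tends to zero in probability is $\simeq0$. For example, let
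$x\sim\cN(0,I_d/d)$ be independent of a symmetric matrix $M$ whose norm is at most a
constant. Then $x^\top Mx$ has conditional mean $\frac1d\tr M$ and conditional variance
$2\tr(M^2)/d^2$, so
\begin{equation}\label{eq:quad}
x^\top Mx\simeq\tfrac1d\tr M .
\end{equation}
A superscript $(i)$ on a quantity built from the fits means that the weights of sample $i$
are set to zero. We write $\E_i$ for the expectation over the covariate and labels of
sample $i$, with $\ts$, all weights and all other samples held fixed.

\begin{lemma}\label{lem:avg}
Let $A_1,\dots,A_n=\cO(1)$. Suppose that for $i\ne j$ we have $A_j\simeq A_j^{(i)}$ for
some $A_j^{(i)}$ that does not depend on sample $i$. Then
$\frac1d\sum_iA_i\simeq\frac1d\sum_i\E_iA_i$.
\end{lemma}

\begin{proof}
Let $Z_j=A_j-\E_jA_j$ and $Z_j^{(i)}=A_j^{(i)}-\E_jA_j^{(i)}$. Since $\E_iZ_i=0$ and
$Z_j^{(i)}$ does not depend on sample $i$, we have
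$\E[Z_iZ_j]=\E[Z_i(Z_j-Z_j^{(i)})]\to0$ uniformly in $i\ne j$. Hence
$\E(\frac1d\sum_iZ_i)^2\to0$.
\end{proof}

We allow the two fits to see different noise, which also covers conditional resampling.

\begin{proposition}\label{prop:main}
Let the weights be admissible with limit $\mu$. Let fit $a$ use the labels
$y_{ai}=x_i^\top\ts+\eps_{ai}$, where the pairs $(\eps_{1i},\eps_{2i})$ are i.i.d.\
$\cN(0,D)$ and independent of $\ts$, $X$ and the weights. Then
$\frac1d\hth_a^\top\ts\simeq m_a$ and $\frac1d\hth_a^\top\hth_b\simeq Q_{ab}$, where
$(m,Q)$ solves \eqref{eq:SE} with $\rho=1$.
\end{proposition}

\begin{proof}
Steps 1 and 2 concern a single fit, so we drop the index $a$ there.

\emph{Step 1: leaving out one sample.} Define
\[
R=\Bigl(\lambda I+\sum_jp_jx_jx_j^\top\Bigr)^{-1},\qquad s_i=x_i^\top R^{(i)}x_i,\qquad
\hat e_i=y_i-x_i^\top\hth,\qquad e_i=y_i-x_i^\top\hth^{(i)} .
\]
The normal equation is $\lambda\hth=\sum_jp_j\hat e_jx_j$. Subtracting the one for
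$\hth^{(i)}$ gives the first identity below, and multiplying it by $x_i^\top$ gives the
second:
\begin{equation}\label{eq:loo}
\hth-\hth^{(i)}=p_i\hat e_iR^{(i)}x_i,\qquad \hat e_i=\frac{e_i}{1+p_is_i}.
\end{equation}
Comparing the objective with its value at $0$ shows that $\lambda\|\hth\|^2$ and
$\lambda\|\hth^{(i)}\|^2$ are at most $\sum_jp_jy_j^2=\cO(d)$. As $x_i$ is independent of
$\hth^{(i)}$, it follows that $e_i=\cO(1)$. Then \eqref{eq:loo} and
$\|R^{(i)}\|\le1/\lambda$ give the first half of
\begin{equation}\label{eq:stable}
\|\hth-\hth^{(i)}\|=\cO(1),\qquad e_j\simeq e_j^{(i)}\quad(j\ne i).
\end{equation}
For the second half, write $e_j-e_j^{(i)}=x_j^\top(\hth^{(ij)}-\hth^{(j)})$. The vector in
parentheses is independent of $x_j$, and has norm $\cO(1)$ by the first half applied with
$p_j=0$. So the difference is $\cO(d^{-1/2})$.

\emph{Step 2: $s_i\simeq v$.} Let $\tau=\frac1d\tr R$. The matrix $R^{(i)}-R$ has rank at
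most one and norm at most $1/\lambda$, so \eqref{eq:quad} gives
$s_i\simeq\frac1d\tr R^{(i)}\simeq\tau$. Taking the trace of $RR^{-1}=I$ and using
$Rx_i=R^{(i)}x_i/(1+p_is_i)$, we get
\begin{equation}\label{eq:trace}
1=\lambda\tau+\frac1d\sum_i\frac{p_is_i}{1+p_is_i}.
\end{equation}
Let $F(t)=\lambda t+\frac1d\sum_i\frac{p_it}{1+p_it}$ for $t\ge0$. The $i$th fraction is
$p_i$-Lipschitz, so $F(\tau)\simeq1$ by \eqref{eq:trace}. Also $F(v)\simeq1$, by
admissibility and \eqref{eq:v}. Since $F'\ge\lambda$, we conclude that $\tau\simeq v$, and
so $s_i\simeq v$. With $u_i=p_iv/(1+p_iv)$, the second identity in \eqref{eq:loo} now gives
\begin{equation}\label{eq:shrink}
\hat e_i\simeq(1-u_i)e_i,\qquad vp_i\hat e_i\simeq u_ie_i .
\end{equation}

\emph{Step 3: the linear equation.} Add a trivial fit $\hth_0=0$, with zero weights and
zero noise. It satisfies \eqref{eq:stable} and \eqref{eq:shrink} with $u_{0i}=0$, and we
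set $\kappa_{a0}=D_{a0}=0$. Let
\[
H_{ab}=\tfrac1d(\ts-\hth_a)^\top(\ts-\hth_b),\qquad a,b\in\{0,1,2\}.
\]
Then $H_{00}\simeq1$, and Step 1 gives $H_{ab}=\cO(1)$ and $H_{ab}^{(i)}\simeq H_{ab}$.
Fix $a\in\{1,2\}$ and $b\in\{0,1,2\}$. Take the scalar product of the normal equation of
fit $a$ with $v_a(\ts-\hth_b)/d$, and use \eqref{eq:shrink}:
\[
\lambda v_a(H_{0b}-H_{ab})
=\frac1d\sum_iv_ap_{ai}\hat e_{ai}(\hat e_{bi}-\eps_{bi})
\simeq\frac1d\sum_iu_{ai}e_{ai}\bigl((1-u_{bi})e_{bi}-\eps_{bi}\bigr).
\]
By \eqref{eq:stable}, Lemma~\ref{lem:avg} applies to the last sum. Since
$e_{ai}=\eps_{ai}+x_i^\top(\ts-\hth_a^{(i)})$, we have
\[
\E_i[e_{ai}e_{bi}]=D_{ab}+H_{ab}^{(i)},\qquad \E_i[e_{ai}\eps_{bi}]=D_{ab}.
\]
Therefore, by admissibility and \eqref{eq:v},
\[
\lambda v_a(H_{0b}-H_{ab})
\simeq\frac1d\sum_i\bigl[u_{ai}H_{ab}-u_{ai}u_{bi}(D_{ab}+H_{ab})\bigr]
\simeq(1-\lambda v_a)H_{ab}-\kappa_{ab}(D_{ab}+H_{ab}).
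\]
The terms $\lambda v_aH_{ab}$ cancel, leaving
\begin{equation}\label{eq:closed}
H_{ab}\simeq\lambda v_aH_{0b}+\kappa_{ab}(D_{ab}+H_{ab}).
\end{equation}
For $b=0$ this says $H_{a0}\simeq\lambda v_a$. For $b\in\{1,2\}$ it then becomes
\eqref{eq:linear} with $\rho=1$, and $\kappa_{ab}<1$ gives $H_{ab}\simeq H^\infty_{ab}$.
Finally,
\[
\tfrac1d\hth_a^\top\ts=H_{00}-H_{a0}\simeq m_a,\qquad
\tfrac1d\hth_a^\top\hth_b=H_{00}-H_{a0}-H_{0b}+H_{ab}\simeq Q_{ab}.\qedhere
\]
\end{proof}

\subsection{Biases and variances}\label{app:deduce}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
The first assertion is Section~\ref{app:solve} together with Proposition~\ref{prop:main}
for $D=\Delta\one\one^\top$. Apply it to two independent resamples, and then to one
resample and the unweighted fit. Averaging over resamples gives
\[
\frac1{dB}\sum_k\|\hth_k\|^2\simeq Q^\rt_{11},\qquad
\frac1d\|\bar\theta\|^2=\frac1{dB^2}\sum_{k,k'}\hth_k^\top\hth_{k'}\simeq Q^\rt_{12},\qquad
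\frac1d\bar\theta^\top\hth\simeq Q_{12}^{\rt,\fr},
\]
since the terms $k=k'$ contribute $\cO(1/B)$. For $B=\infty$ and for the jackknife, these
averages are conditional expectations over independent resamples, so the same limits hold.

Next take $2n$ samples, with weights $(1,0)$ on the first half and $(0,1)$ on the second.
The system depends on $\alpha$ and $\mu$ only through the measure $\alpha\mu$, which is
now $2\alpha\cdot\frac12(\delta_{(1,0)}+\delta_{(0,1)})$. So it is the system labelled
$\fr$. Given $\ts$, the two fits are independent copies of $\hth$, whence
\[
\tfrac1d\hth^\top\ts\simeq m_1^\fr,\qquad \tfrac1d\|\hth\|^2\simeq Q_{11}^\fr,\qquad
\tfrac1d\bigl\|\E[\hth\mid\ts]\bigr\|^2=\tfrac1d\E[\hth_1^\top\hth_2\mid\ts]\simeq Q_{12}^\fr .
\]
Taking expectations identifies the limits \eqref{eq:overlaps}. Expanding the squares in
the definitions of the biases and variances gives the four formulas.
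\end{proof}

The convention for singular $Q$ is needed only for the jackknife. Indeed, $H^\infty$ is a
limit of Gram matrices, so $Q\succeq\alpha\Delta\,\E_\mu[uu^\top]$. For the other choices
of $\mu$ listed in the theorem, $u_1$ and $u_2$ are linearly independent in $L^2(\mu)$,
and $Q$ is invertible.

\section{Proof of the results for conditional resampling and the jackknife}\label{app:cond}

In this appendix $\hth$, $R$, $e_i$ and $\hat e_i$ refer to unit weights, and $v$,
$\bar m$, $\kappa$ are as in Theorem~\ref{thm:cond}. We need two computations. First, let
$\rho=1$ and $D=\Delta\one\one^\top$, and let $\mu$ be a product of probability measures.
Then $\kappa_{12}=m_1m_2/\alpha$ by \eqref{eq:v}, and \eqref{eq:linear} reads
\begin{equation}\label{eq:K}
\Delta+H^\infty_{12}=K(m_1,m_2).
\end{equation}
In particular $\tilde\Delta=K(\bar m,\bar m)/(1+v)^2$. Second, for weights with law
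$c\cdot\mathrm{Bernoulli}(r)$, the overlap with $\ts$ is $m(c,r)=1-\lambda w$, where $w>0$
solves $\lambda w+\alpha rcw/(1+cw)=1$. At $c=r=1$, the partial derivatives of the left
side in $w$, $c$ and $r$ are $(1-\kappa)/v$, $\kappa/v$ and $(1+v)\kappa/v$. Hence, at that
point,
\begin{equation}\label{eq:deriv}
\partial_cm=\frac{\lambda\kappa}{1-\kappa},\qquad \partial_rm=(1+v)\,\partial_cm .
\end{equation}

\subsection{Conditional resampling}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
For unit weights, \eqref{eq:linear} gives
$H^\infty_{ab}=(\rho\lambda^2v^2+\kappa D_{ab})/(1-\kappa)$, which yields the closed forms
in the statement. When $D=\Delta I_2$, the two fits are independent copies of $\hth$ given
$(\ts,X)$. The formulas for $\Var_{\cD|X}$ and $\Bias^2_{\cD|X}$ follow as in
Section~\ref{app:deduce}.

The fits of the residual bootstrap are
\[
\hth_k=\hth-\lambda R\hth+\hat\Delta^{1/2}RX^\top\xi_k,\qquad
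\xi_k\sim\cN(0,I_n)\ \text{i.i.d.}
\]
By \eqref{eq:shrink} and Lemma~\ref{lem:avg},
$\hat\Delta\simeq(1+v)^{-2}\frac1n\sum_ie_i^2\simeq\tilde\Delta$. In
Proposition~\ref{prop:main} with $D=\Diag(1,0)$, the difference of the two fits has the law
of $RX^\top\xi_k$, so
\[
\tfrac1d\|RX^\top\xi_k\|^2\simeq H^\infty_{11}-2H^\infty_{12}+H^\infty_{22}
=\frac{\kappa}{1-\kappa}.
\]
The mean of the $\xi_k$ has the law of $\xi_1/\sqrt B$. Hence
$\hVar_\rb\simeq\tilde\Delta\kappa/(1-\kappa)$ and
$\hBias_\rb\simeq\frac1d\|\lambda R\hth\|^2$.

To evaluate this norm, let $\hth(c)$ be the fit with all weights equal to $c>1$. Then
$\hth(c)-\hth=(c-1)\lambda(\lambda I+cX^\top X)^{-1}\hth$. Diagonalizing $X^\top X$ shows
that
\[
T_c\le\tfrac1d\|\lambda R\hth\|^2\le c^2T_c,\qquad
T_c:=\frac{\|\hth(c)-\hth\|^2}{d(c-1)^2}.
\]
With $m_c=m(c,1)$, Proposition~\ref{prop:main} and \eqref{eq:K} give
\[
T_c\simeq\frac{K(m_c,m_c)-2K(m_c,\bar m)+K(\bar m,\bar m)}{(c-1)^2}.
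\]
By \eqref{eq:deriv}, the right side tends to $\Gamma$ as $c\downarrow1$. Therefore
$\frac1d\|\lambda R\hth\|^2\simeq\Gamma$.
\end{proof}

\subsection{Jackknife}

\begin{proof}[Proof of Proposition~\ref{prop:jk}]
By \eqref{eq:loo}, $\hth-\hth^{(i)}=\hat e_iR^{(i)}x_i=e_iRx_i$. Using
$e_i\simeq(1+v)\hat e_i$, $\|RX^\top\|\le\lambda^{-1/2}$ and $X^\top\hat e=\lambda\hth$,
we obtain
\[
n^2\,\hBias_\jk=\tfrac1d\|RX^\top e\|^2\simeq(1+v)^2\tfrac1d\|\lambda R\hth\|^2
\simeq(1+v)^2\Gamma .
\]
The rank-one bound of Step 2 and \eqref{eq:quad} give
$\|R^{(i)}x_i\|^2\simeq\frac1d\tr R^2\simeq\frac1d\|R\ts\|^2$. This is
$\simeq v^2/(1-\kappa)$ by Proposition~\ref{prop:main} with $D=0$, because $\lambda R\ts$
is the error of the noiseless fit. Hence
\[
n\hVar_\jk=\frac1d\sum_i\hat e_i^2\|R^{(i)}x_i\|^2-n\,\hBias_\jk
\simeq\frac{\alpha\tilde\Delta v^2}{1-\kappa}=\frac{\kappa}{1-\kappa}K(\bar m,\bar m).
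\]
For subsampling, put $m_r=m(1,r)$ and note that $\kappa_{12}=r\kappa_{11}$. By
\eqref{eq:linear} and \eqref{eq:K}, the limiting variance and squared bias are
\[
\frac{(1-r)\,\kappa_{11}\,(\Delta+(1-m_r)^2)}{(1-\kappa_{11})(1-r\kappa_{11})}
\qquad\text{and}\qquad K(m_r,m_r)-2K(m_r,\bar m)+K(\bar m,\bar m).
\]
Divide by $1-r$ and $(1-r)^2$ respectively, let $r\to1$, and use $\kappa_{11}\to\kappa$
and \eqref{eq:deriv}.
\end{proof}

\section{Proof of the result for convex losses}\label{app:convex}

For $v>0$, the number $g(y,p,\omega,v)=(\prox_{vp\ell(y,\cdot)}(\omega)-\omega)/v$ is the
unique solution of
\begin{equation}\label{eq:g}
g\in-p\,\partial\ell(y,\omega+vg).
\end{equation}
Monotonicity of $\partial\ell$ shows that $\omega\mapsto-vg$ is nondecreasing and
$1$-Lipschitz, and that $|g|\le p|\ell'(y,\omega)|$ for any subgradient $\ell'$. By (a) and
convexity, subgradients grow at most polynomially.

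We use two standard facts. The first is
$\mathbb P(\|X\|>1+\sqrt{n/d}+t)\le e^{-dt^2/2}$ \citep{ds}, which gives $\|X\|=\cO(1)$.
The second is the formula of \citet{price}: if $f_1,f_2$ are Lipschitz and
$(\zeta_1,\zeta_2)$ is centered Gaussian with fixed positive variances, the derivative of
$\E[f_1(\zeta_1)f_2(\zeta_2)]$ with respect to the covariance is
$\E[f_1'(\zeta_1)f_2'(\zeta_2)]$.

We show that \eqref{eq:SEgen} has at most one solution, and that the overlaps converge to
a solution. The rest of Theorem~\ref{thm:convex} then follows as in
Section~\ref{app:deduce}.

\subsection{Uniqueness}\label{app:unique}

Consider one fit and drop its index. Write $\omega=mz+\sigma\xi$, with
$\sigma^2=Q_{aa}-m^2$ and $\xi$ standard Gaussian. If $\sigma=0$, the first two equations
of \eqref{eq:SEgen} force $g=0$ and $m=0$. Then $p\ell'(y,0)=0$ almost surely, contrary to
(c). So $\sigma>0$. With $\beta=\sigma/v$, integration by parts in $\xi$ shows that the
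equations for this fit are equivalent to
\begin{equation}\label{eq:single}
\alpha\E[gz]=\lambda m,\qquad \alpha\E[g^2]=\beta^2,\qquad
\alpha\E[g\xi]=\lambda\sigma-\beta .
\end{equation}
Realize a second solution $(m',\sigma',v')$ on the same variables $(z,y,p,\xi)$. By
\eqref{eq:g}, monotonicity and \eqref{eq:single},
\begin{align*}
0&\ge\alpha\E\bigl[(g-g')(\omega+vg-\omega'-v'g')\bigr]\\
&=\lambda(m-m')^2+\lambda(\sigma-\sigma')^2+(v+v')\bigl(\beta\beta'-\alpha\E[gg']\bigr).
\end{align*}
The last term is nonnegative by Cauchy--Schwarz. Hence $m=m'$, $\sigma=\sigma'$ and
$g/\beta=g'/\beta'$. Since $\alpha\E[g\xi]/\beta=\lambda v-1$, also $v=v'$.

It remains to determine $C=Q_{12}-m_1m_2$, which is a fixed point of the map
$C\mapsto\alpha v_1v_2\E[g_1g_2]$. By Price's formula, this map has derivative
\[
\alpha\E[(v_1\partial_\omega g_1)(v_2\partial_\omega g_2)]
\le-\alpha v_1\E[\partial_\omega g_1]=1-\lambda v_1<1,
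\]
so it has at most one fixed point.

\subsection{Smooth losses}\label{app:smooth}

Assume in this section that $\ell(y,\cdot)$ has three continuous derivatives, each bounded
by a polynomial in $(y,u)$. Then \eqref{eq:g} defines $g$ for all $v\ge0$, and
\[
\partial_\omega g=-\frac{p\ell''(y,\omega+vg)}{1+vp\ell''(y,\omega+vg)},\qquad
\partial_vg=g\,\partial_\omega g .
\]
So $g$ and $\partial_\omega g$ are continuous in $(p,\omega,v)$, and locally Lipschitz in
$(\omega,v)$ with constants of polynomial growth.

\paragraph{Leaving out one sample.} Consider one fit. Put $z_i=x_i^\top\ts$,
$\omega_i=x_i^\top\hth^{(i)}$ and $\psi_i=-p_i\ell'(y_i,x_i^\top\hth)$, so that
$\lambda\hth=\sum_i\psi_ix_i$. By strong convexity, $\lambda\|\hth-\theta\|$ is at most the
norm of any subgradient of the objective at $\theta$. Taking $\theta=0$ gives
$\|\hth\|=\cO(\sqrt d)$. The same holds for $\hth^{(i)}$, so $\omega_i=\cO(1)$. Taking
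$\theta=\hth^{(i)}$ gives
$\lambda\|\hth-\hth^{(i)}\|\le p_i|\ell'(y_i,\omega_i)|\,\|x_i\|$. Consequently, as in
\eqref{eq:stable},
\begin{equation}\label{eq:stable2}
\|\hth-\hth^{(i)}\|=\cO(1),\qquad x_j^\top\hth=\cO(1),\qquad
\omega_j\simeq\omega_j^{(i)}\quad(j\ne i).
\end{equation}
These bounds do not use smoothness.

Fix $i$, and let $c(\theta)$ be the vector with entries $p_j\ell''(y_j,x_j^\top\theta)$.
Let $c^0=c(\hth^{(i)})$ and $c^1=c(\hth)$, and let $\bar c$ be the mean of $c(\theta)$ on
the segment joining these two points. Put
\[
R[c]=\Bigl(\lambda I+\sum_{j\ne i}c_jx_jx_j^\top\Bigr)^{-1},\qquad
\tau=\frac1d\tr\Bigl(\lambda I+\sum_jc^1_jx_jx_j^\top\Bigr)^{-1},
\]
so that $\tau^{(i)}=\frac1d\tr R[c^0]$. The maximum of $n$ variables that are $\cO(1)$ is
$\cO(d^{1/8})$. For $c\in\{c^1,\bar c\}$, the mean value theorem and \eqref{eq:stable2}
therefore give $\|c-c^0\|\le\cO(d^{1/8})\|X(\hth-\hth^{(i)})\|=\cO(d^{1/8})$. Since
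$R[c^0]$ does not depend on sample $i$, we also have
$\max_{j\ne i}|x_j^\top R[c^0]x_i|=\cO(d^{-3/8})$. The resolvent identity now yields
\begin{align*}
\bigl|x_i^\top(R[c]-R[c^0])x_i\bigr|
&\le\max_{j\ne i}|x_j^\top R[c^0]x_i|\;\|c-c^0\|\;\|XR[c]x_i\|=\cO(d^{-1/4}),\\
\tfrac1d\bigl|\tr(R[c]-R[c^0])\bigr|
&\le\frac1{\lambda^2d}\sum_j|c_j-c^0_j|\,\|x_j\|^2=\cO(d^{-3/8}).
\end{align*}
Together with \eqref{eq:quad} and the rank-one bound of Step 2, this shows that
\begin{equation}\label{eq:lev}
x_i^\top R[\bar c]x_i\simeq x_i^\top R[c^1]x_i\simeq\tau^{(i)}\simeq\tau .
\end{equation}
Subtracting the optimality conditions gives $\hth-\hth^{(i)}=\psi_iR[\bar c]x_i$. Hence
$\psi_i$ solves \eqref{eq:g} with $\omega=\omega_i$ and $v=x_i^\top R[\bar c]x_i$. With
$g_i=g(y_i,p_i,\omega_i,\tau^{(i)})$, we conclude that
\[
\psi_i\simeq g_i,\qquad x_i^\top\hth\simeq\omega_i+\tau^{(i)}g_i .
\]

\paragraph{The equations.} Multiply $\lambda\hth_a=\sum_i\psi_{ai}x_i$ by $\ts$ and by
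$\hth_b$, and apply \eqref{eq:trace} with the weights $c^1$ in place of $p$. This gives
\begin{gather*}
\frac\lambda d\hth_a^\top\ts\simeq\frac1d\sum_ig_{ai}z_i,\qquad
\frac\lambda d\hth_a^\top\hth_b\simeq\frac1d\sum_ig_{ai}\bigl(\omega_{bi}+\tau_b^{(i)}g_{bi}\bigr),\\
1-\lambda\tau_a\simeq-\frac1d\sum_i\tau_a^{(i)}\partial_\omega g_{ai}.
\end{gather*}
Lemma~\ref{lem:avg} applies to each sum, by \eqref{eq:stable2} and by \eqref{eq:lev} for
the data with one sample removed.

Let $W$ consist of $\tau_1$, $\tau_2$ and the Gram matrix of
$(\ts,\hth_1,\hth_2)/\sqrt d$. The $\E_i$-expectation of the $i$th summand has the form
$f(p_{1i},p_{2i},W^{(i)})$. Here $f$ is the mean of the same expression when
$(z,\omega_1,\omega_2)$ is centered Gaussian with the Gram matrix as covariance, and
$y\sim p(\cdot\mid z)$. The function $f$ has polynomial growth. It is continuous wherever
$z$ has positive variance, as one sees by conditioning on $z$ and using dominated
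convergence. Moreover $W=\cO(1)$, $W^{(i)}\simeq W$ and $\frac1d\|\ts\|^2\simeq1$. Uniform
continuity on compact sets and admissibility thus give
\[
\frac1d\sum_if(p_{1i},p_{2i},W^{(i)})\simeq\alpha\int f(p_1,p_2,W)\,\mathrm d\mu .
\]
So the laws of $W$ are tight, and each of their limit points is supported on solutions of
\[
\lambda m_a=\alpha\E[g_az],\qquad \lambda Q_{ab}=\alpha\E[g_a(\omega_b+v_bg_b)],\qquad
1-\lambda v_a=-\alpha v_a\E[\partial_\omega g_a].
\]
The third equation forces $v_a>0$. By the first and third equations and integration by
parts,
\[
\alpha\E[g_a\omega_b]=\lambda m_am_b+(Q_{ab}-m_am_b)(\lambda-1/v_a).
\]
The second equation thus becomes the middle equation of \eqref{eq:SEgen}. Hence a solution
exists, and by Section~\ref{app:unique} $W$ converges to it in probability. As $W=\cO(1)$,
it converges in every $L^k$.

\subsection{Removing the smoothness assumption}

For $\eta\in(0,1]$ let $\ell_\eta(y,u)=\E\,\ell(y,u+\eta N)$, with $N$ standard Gaussian.
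This loss is convex and satisfies the assumption of Section~\ref{app:smooth}. It satisfies
(c) for small $\eta$, by (b). Both $|\ell'_\eta|$ and $(\ell_\eta-\ell)/\eta\ge0$ are
bounded by a polynomial that does not depend on $\eta$. Let $L\le L_\eta$ be the two
objectives of one fit, with minimizers $\hth$ and $\hth^\eta$. By \eqref{eq:stable2},
\[
\tfrac\lambda2\|\hth^\eta-\hth\|^2\le L(\hth^\eta)-L(\hth)\le L_\eta(\hth)-L(\hth)
=\eta\,\cO(d),
\]
uniformly in $\eta$. It follows that the solutions $(m^\eta,Q^\eta)$ have a limit $(m,Q)$
as $\eta\to0$, and that the overlaps for $\ell$ converge to it.

It remains to check that this limit solves \eqref{eq:SEgen}. Along a subsequence,
$v_a^\eta\to v_a\in[0,1/\lambda]$ for both fits. Realize all the $\omega^\eta$ with the
same standard Gaussian variables. The $g_a^\eta$ are then dominated by a square-integrable
variable. Each of their pointwise limit points satisfies \eqref{eq:g}, because
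$\ell_\eta(y,\cdot)\to\ell(y,\cdot)$ locally uniformly.

Suppose that $v_a=0$, and use the notation of \eqref{eq:single}. The $\beta^\eta$ are
bounded, so $\sigma^\eta=v^\eta\beta^\eta\to0$. By (b), $g^\eta\to-p\ell'(y,mz)$ in $L^2$.
This limit is independent of $\xi$, so the last equation of \eqref{eq:single} gives
$\beta^\eta\to0$. The other two then give $p\ell'(y,mz)=0$ almost surely and $m=0$,
contrary to (c).

Hence $v_a>0$, and $g_a^\eta\to g_a$ in $L^2$. The first two equations of
\eqref{eq:SEgen} and the equations \eqref{eq:single} pass to the limit. By
Section~\ref{app:unique} they imply $\sigma>0$ and the third equation of
\eqref{eq:SEgen}. This completes the proof of Theorem~\ref{thm:convex}.\qed

\end{document}
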